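# Tight Exponents for Fused Network Gromov-Wasserstein Graph Prediction with Implicit Loss Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised graph prediction needs a loss that ignores how nodes are numbered, and the Fused Network Gromov-Wasserstein (FNGW) distance supplies one for graphs with node and edge features. Its learning guarantee rests on an Implicit Loss Embedding (ILE). If the feature sets are finite and the surrogate regression function is attainable, a barycentric estimator has excess risk $O(n^{-1/4})$. We determine how far this guarantee can be improved.

Let $\mathcal G$ be the set of directed graphs, loops allowed, with at most $m$ nodes and features in fixed finite sets. We prove three statements, each up to factors $|\mathcal G|^{o(1)}$. Every ILE has norm at least $|\mathcal G|^{1/2}$, so the one-hot embedding is optimal. Under attainability, with the best embedding and the worst bounded kernel, the minimax excess risk is $\min\{1,(|\mathcal G|/n)^{1/4}\}$. With its original regularization, the barycentric estimator can still have excess risk $\Omega(m^{-2})$ after $|\mathcal G|^2$ samples.

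For compact feature sets, an ILE exists at every graph size if and only if both sets have upper box dimension zero. When edge features range over an interval, the best exponent under attainability falls from $1/4$ to $\Theta(1/m^2)$.

## 1 Introduction

The Gromov-Wasserstein distance [1] and its network [2] and fused [3] variants compare graphs by optimizing a coupling of their nodes. Brogat-Motte et al. [4] used the fused variant as a loss for graph prediction. Yang, Labeau and d'Alché-Buc [5] added edge features and obtained the FNGW loss. Both works show that the loss admits an Implicit Loss Embedding in the sense of Ciliberto, Rosasco and Rudi [6], and deduce an excess risk bound of order $n^{-1/4}$. Their embeddings come from the finiteness of the output set, and the constant in the bound is left unspecified. More recent work on these losses concerns conformal prediction [7] and the choice of matching relaxation [8].

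For other losses, the constant is better understood. Osokin et al. [9] track how surrogate guarantees depend on an exponential number of outputs. Nowak-Vila et al. [10] obtain polynomial constants for many multilabel and ranking losses. Smoothness yields embeddings on infinite output sets for Sinkhorn losses [11], and for squared geodesic distances on geodesically convex sets [12]. One may therefore hope to improve the FNGW guarantee in three ways: a faster rate, a polynomial constant, or continuous features. To our knowledge, no earlier lower bound for this loss excludes any of them.

We exclude all three under the hypotheses of [5], and identify the improvements that remain possible. The main tool is a family of graphs with only two candidate alignments. It lets us write a clipped linear function of almost all the entries of a graph as the difference between the losses of two tied barycenters. We then expand Fourier modes in these clipped functions. This second step follows the idea of Barron's lower bound for linear approximation [13]; see also the kernel lower bounds of Yehudai and Shamir [14].

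**Summary of contributions:** Throughout, the three terms of the loss have positive weights, and graphs may be directed and have loops, as in [5].

- For fixed finite feature sets, the best ILE has norm $|\mathcal G|^{1/2+o(1)}$. Finiteness can be weakened to upper box dimension zero, and no further, if an ILE is required at every graph size.
- Under attainability, for a worst-case bounded kernel, we prove a lower bound for every output embedding and every estimator. For finite feature sets, the exponent $1/4$ is optimal and the best constant is $|\mathcal G|^{1/4+o(1)}$. The barycentric estimator attains it after a change of regularization, whereas the regularization of [5] gives $|\mathcal G|^{1/2+o(1)}$.
- For compact feature sets, we determine the best exponent in the same model up to a constant factor.

**Notations:** We fix $\alpha,\beta>0$ with $\alpha+\beta<1$, and nonempty compact feature sets $\mathcal F\subset\mathbb R^S$ and $\mathcal T\subset\mathbb R^T$. The positive constants $c,C$ depend only on these data and may change from line to line. Terms $o(1)$ refer to $m\to\infty$.

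Let $N_{\mathcal T}(\varepsilon)$ be the largest number of points of $\mathcal T$ at mutual distance at least $\varepsilon$. The upper box dimension is $\overline{\dim}\,\mathcal T=\limsup_{\varepsilon\to0}\log N_{\mathcal T}(\varepsilon)/\log(1/\varepsilon)$, and likewise for $\mathcal F$. We set
$$
P_j(\varepsilon)=\big(2N_{\mathcal T}(\varepsilon)\big)^{j^2}N_{\mathcal F}(\varepsilon)^j,\qquad
D_j=\limsup_{\varepsilon\to0}\frac{\log P_j(\varepsilon)}{\log(1/\varepsilon)},\qquad
m'=m-\lceil\log_2m\rceil-3 .
$$
Thus $D_j$ lies between the maximum and the sum of $j^2\,\overline{\dim}\,\mathcal T$ and $j\,\overline{\dim}\,\mathcal F$.

## 2 Embedding the Fused Network Gromov-Wasserstein Loss

We first recall the loss and then bound the size of its embeddings. All proofs are deferred to Appendix A.

**Definition 2.1 (FNGW Loss [5]).** The output set $\mathcal G$ consists of the triples $y=(F,A,E)$ with $F\in\mathcal F^j$, $A\in\{0,1\}^{j\times j}$, $E\in\mathcal T^{j\times j}$ and $1\le j\le m$. The prediction set $\mathcal G_m$ is the convex hull of the outputs with $m$ nodes. For any triple $y$, put
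$$
y_{ii'}=\big(\sqrt{1-\alpha-\beta}\,F(i),\ \sqrt\beta\,A(i,i'),\ \sqrt\alpha\,E(i,i')\big).
$$
For $z\in\mathcal G_m$ and $y\in\mathcal G$, the loss is
$$
\ell(z,y)=\min_\pi\sum_{i,j,i',j'}|z_{ii'}-y_{jj'}|^2\,\pi_{ij}\pi_{i'j'},
$$
where $\pi$ ranges over the couplings of the uniform measures on the two node sets.

**Definition 2.2 (ILE Constant).** A *feature map* is a measurable map $\varphi$ from $\mathcal G$ to the unit ball of a separable Hilbert space $\mathcal H$. An ILE is a feature map together with a bounded measurable $\psi:\mathcal G_m\to\mathcal H$ such that $\ell(z,y)=\langle\psi(z),\varphi(y)\rangle$. Its norm is $c_\psi=\sup_z\|\psi(z)\|$. We let $\Gamma_m$ be the infimum of these norms, with $\Gamma_m=\infty$ if there is no ILE.

**Example 2.3 (Elementary Embeddings).** If $\mathcal G$ is finite, the one-hot map $\varphi(y)=e_y$ gives $\Gamma_m\le C\sqrt{|\mathcal G|}$. This uses only the boundedness of the loss. Two related losses do much better. On graphs with $m$ nodes, fixing $\pi$ to be the identity coupling gives a squared Euclidean distance, which has an ILE of norm at most $C$. The 0-1 loss on isomorphism classes, $1-\langle e_z,e_y\rangle$, has one of norm $2$.

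For the FNGW loss, the one-hot bound has the right exponent.

**Theorem 2.4 (Size of an Embedding).** For $m\ge8$ and $0<\varepsilon\le1$,
$$
\Gamma_m\ge c\,m^{-25}\varepsilon^2\sqrt{P_{m'}(\varepsilon)} .
$$
In particular, if $\mathcal F$ and $\mathcal T$ are finite, then
$$
e^{-Cm\log m}\sqrt{|\mathcal G|}\le\Gamma_m\le C\sqrt{|\mathcal G|}.
$$

Since $\log|\mathcal G|=m^2\log(2|\mathcal T|)+O(m)$, this says that $\Gamma_m=|\mathcal G|^{1/2+o(1)}$. We have not optimized the polynomial factors, here or below.

**Theorem 2.5 (Existence of an Embedding).** The loss admits an ILE if $D_m<2$. It admits none if $m\ge8$ and $D_{m'}>4$. Consequently, it admits an ILE for every $m$ if and only if
$$
\overline{\dim}\,\mathcal F=\overline{\dim}\,\mathcal T=0 .
$$

**Example 2.6 (Infinite Feature Sets).** Let $\mathcal F$ be finite. For $\mathcal T=\{0\}\cup\{2^{-j}:j\ge1\}$, an ILE exists at every size. For $\mathcal T=[0,1]$, none exists when $m\ge10$. The same failure occurs for the countable set $\{0\}\cup\{1/j:j\ge1\}$, whose upper box dimension is $1/2$.

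## 3 Learning with the Fused Network Gromov-Wasserstein Loss

A large ILE constant could be a defect of the analysis alone. We now show that it reflects the difficulty of the learning problem.

Let $(x_i,y_i)_{i\le n}$ be an i.i.d. sample from a distribution $\rho$ on $\mathcal X\times\mathcal G$. Let $k$ be a kernel with $k(x,x)\le1$ and separable reproducing kernel Hilbert space $\mathcal H_k$. We write $\mathcal R(f)=\mathbb E\,\ell(f(X),Y)$, and $\mathcal R^*$ for its infimum over measurable $f:\mathcal X\to\mathcal G_m$. The estimator of [5] is a measurable selection
$$
\hat f_\lambda(x)\in\operatorname*{argmin}_{z\in\mathcal G_m}\sum_{i=1}^n\gamma_i(x)\,\ell(z,y_i),\qquad \gamma(x)=(\mathbf K+n\lambda I)^{-1}\mathbf K_x ,
$$
where $\mathbf K$ is the Gram matrix and $\mathbf K_x=(k(x_i,x))_i$.

The bound in [5, Appendix A.6] takes $\lambda=n^{-1/2}$ and assumes *attainability*: the function $h^*(x)=\mathbb E[\varphi(Y)\mid X=x]$ belongs to $\mathcal H\otimes\mathcal H_k$.

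### 3.1 Minimax Risk under Attainability

**Definition 3.1 (Minimax Risk).** For a feature map $\varphi$ and a radius $R$, let
$$
\mathfrak M_n(\varphi,R)=\sup_{(\mathcal X,k)}\ \inf_{\hat f}\ \sup_{\rho:\ \|h^*\|_{\mathcal H\otimes\mathcal H_k}\le R}\ \mathbb E\,\mathcal R(\hat f)-\mathcal R^* ,
$$
where the infimum is over all estimators.

Our lower bounds use a single kernel, namely $k_0(x,x')=\frac12(1+\langle x,x'\rangle)$ on the unit ball of $\ell^2(\mathbb N)$.

**Theorem 3.2 (Minimax Lower Bound).** Let $m\ge8$, $R\ge2$, $n\ge1$ and $0<\varepsilon\le1$. For every feature map $\varphi$, whether or not it is part of an ILE,
$$
\mathfrak M_n(\varphi,R)\ge c\,m^{-96}\varepsilon^6\min\Big\{1,\Big(\frac{R^2P_{m'}(\varepsilon)}{n}\Big)^{1/4}\Big\}.
$$

For the matching upper bound, we observe that the ILE norm only needs to multiply the bias.

**Proposition 3.3.** Let $(\psi,\varphi)$ be an ILE and suppose that $\|h^*\|\le R$. For $1/n\le\lambda\le1$,
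$$
\mathbb E\,\mathcal R(\hat f_\lambda)-\mathcal R^*\le C\Big(c_\psi R\sqrt\lambda+\frac m{\sqrt{n\lambda}}\Big).
$$

**Corollary 3.4 (Finite Feature Sets).** Let $\mathcal F,\mathcal T$ be finite, $m\ge8$ and $R\ge2$. For every $n$,
$$
m^{-C}\min\Big\{1,\Big(\frac{R^2|\mathcal G|\,e^{-Cm\log m}}n\Big)^{1/4}\Big\}
\le\inf_\varphi\mathfrak M_n(\varphi,R)\le
C\min\Big\{1,\sqrt m\Big(\frac{R^2|\mathcal G|}n\Big)^{1/4}\Big\}.
$$
The upper bound holds for the one-hot map and the estimator $\hat f_\lambda$ with $\lambda=m/(R\sqrt{n|\mathcal G|})$.

For fixed $R$, reaching a sufficiently small inverse-polynomial excess risk therefore takes $|\mathcal G|^{1+o(1)}$ samples in the worst case.

### 3.2 The FNGW Barycenter with Its Original Regularization

With $\lambda=n^{-1/2}$, Proposition 3.3 only gives the constant $CR\sqrt{|\mathcal G|}$. The estimator does suffer this loss, whichever embedding is used to analyze it.

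**Theorem 3.5 (Original Regularization).** Let $\mathcal F,\mathcal T$ be finite and let $m$ be sufficiently large. For the kernel $k_0$, there are a distribution $\rho$ and a sample size $n=|\mathcal G|^{2+o(1)}$ such that $\|h^*\|\le Cm^{25}$ for every feature map, and yet
$$
\mathbb E\,\mathcal R\big(\hat f_{n^{-1/2}}\big)-\mathcal R^*\ge c\,m^{-2}.
$$

**Remark 3.6.** The bound of [5] has the form $c_\rho\log(4/\delta)\,n^{-1/4}$, with probability $1-\delta$. Taking $\delta=1/n$ shows that $c_\rho\ge|\mathcal G|^{1/2-o(1)}$ for the distribution of Theorem 3.5.

### 3.3 Learning Rates with Infinite Feature Sets

When no ILE exists, attainability still makes sense for any feature map. Let $\kappa_m$ be the supremum of all $\kappa$ for which some feature map satisfies $\mathfrak M_n(\varphi,2)=O(n^{-\kappa})$ as $n\to\infty$.

**Theorem 3.7 (Best Exponent).** For $m\ge8$, with the convention $6/0=\infty$,
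$$
\frac1{4+2D_m}\le\kappa_m\le\min\Big\{\frac14,\frac6{D_{m'}}\Big\}.
$$

Thus $\kappa_m=1/4$ if both feature sets have upper box dimension zero. If only the node features have positive dimension, then $\kappa_m=\Theta(1/m)$. If the edge features have positive dimension, then $\kappa_m=\Theta(1/m^2)$.

## 4 Conclusion

Under its own hypotheses, the FNGW learning guarantee has the optimal rate. Retuning the estimator reduces its constant from $|\mathcal G|^{1/2+o(1)}$ to $|\mathcal G|^{1/4+o(1)}$, and no embedding or estimator improves this exponent. The guarantee extends at all graph sizes to feature sets of upper box dimension zero, and to no other compact sets.

These are worst-case statements. They use high-dimensional inputs and dense directed outputs, and they concern inverse-polynomial or finer accuracy. They do not rule out better bounds for sparse molecules, short candidate lists or low-dimensional inputs.

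## A Technical Proofs

Sections A.1 and A.2 contain the constructions shared by all the lower bounds. The remaining sections prove the results in order.

Translating a feature set does not change the loss. We may therefore assume that $0$ is an extreme point of each convex hull, so that $0\in\mathcal F$ and $0\in\mathcal T$. After restricting to linear spans, both hulls have nonempty interior.

For triples on $m$ nodes, put
$$
\langle z,y\rangle=\frac1{m^2}\sum_{i,i'}z_{ii'}\cdot y_{ii'},\qquad
\langle z,y\rangle_\pi=\sum_{i,j,i',j'}(z_{ii'}\cdot y_{jj'})\,\pi_{ij}\pi_{i'j'} .
$$
The cost of a coupling $\pi$ is $\|z\|^2+\|y\|^2-2\langle z,y\rangle_\pi$. If $\|z\|_\infty$ is the largest absolute scalar coordinate of $(F,A,E)$, then $c\|z\|_\infty/m\le\|z\|\le C\|z\|_\infty$.

For a permutation $\sigma$, let $\pi_\sigma$ put mass $1/m$ on each pair $(i,\sigma(i))$, and let $y^\sigma_{ii'}=y_{\sigma(i)\sigma(i')}$. The cost of $\pi_\sigma$ is $\|z-y^\sigma\|^2$. We write $\operatorname{dist}(z,z')=\min_\sigma\|z^\sigma-z'\|$.

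The loss takes values in $[0,C]$. It is invariant under renumbering and $C$-Lipschitz in each argument among graphs of a given size. For a signed measure $p$ on $\mathcal G$, we write $L_p(z)=\int\ell(z,y)\,dp(y)$.

By the theorems of Birkhoff and Carathéodory, each coupling is a convex combination $\sum_\sigma w_\sigma\pi_\sigma$ with $\max_\sigma w_\sigma\ge m^{-2}$. All terms of the cost are nonnegative, so for $y$ with $m$ nodes,
$$
\ell(z,y)\ge m^{-4}\operatorname{dist}(z,y)^2. \tag{1}
$$

### A.1 Graphs with Two Alignments

Let $m\ge8$. Choose $d\in\{\lceil\log_2m\rceil,\lceil\log_2m\rceil+1\}$ so that $r=m-d$ is even. Then $4\le r\le2^d$ and $m'\le r-2$.

There are distinct words $W_i\in\{0,1\}^d$, indexed by $i\in\mathbb Z/r\mathbb Z$, such that $W_i$ and $W_{i+1}$ differ in exactly one position. To obtain them, append $0$ to the first $r/2$ words of a Gray code on $d-1$ bits. Then list the same words in reverse order with $1$ appended.

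Our nodes are the *address nodes* $\mathsf a_1,\dots,\mathsf a_d$ and the *ring nodes* $i\in\mathbb Z/r\mathbb Z$. Let $B^+$ be the graph with zero features and the following edges:

- $\mathsf a_s\to\mathsf a_{s'}$ whenever $s<s'$;
- a loop at each ring node;
- $\mathsf a_s\to i$ if $W_i(s)=1$, and $i\to\mathsf a_s$ if $W_i(s)=0$.

Let $\tau$ be the permutation that fixes the address nodes and sends $i$ to $i+1$. Put $B^-=(B^+)^\tau$. Let $B$ be the graph with zero features whose edges are those common to $B^+$ and $B^-$. The arrays $B$, $B^+-B$ and $B^--B$ have disjoint supports, and each of the last two has $r$ edges.

The *free positions* are the node features of the ring nodes, and the entries $(A,E)(i,j)$ of the ring pairs with $j\notin\{i,i+1\}$. A *filling* is an array $\xi$ that takes values in $\mathcal F$, respectively $\{0,1\}\times\mathcal T$, at the free positions and vanishes elsewhere. Both $B+\xi$ and $B^++\xi$ belong to $\mathcal G$.

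**Lemma A.1 (Local Form of the Loss).** Let $\mathcal U=\{z\in\mathcal G_m:\|z-B\|_\infty\le c_0m^{-6}\}$, where $c_0$ is a sufficiently small constant. For every $z\in\mathcal U$ and every filling $\xi$, we have $\ell(z,B+\xi)=\|z-B-\xi\|^2$. For $y=B^++\xi$, we have
$$
\ell(z,y)=\min\{\|z-y\|^2,\|z-y^\tau\|^2\}=\|z\|^2+\|y\|^2-\langle z,y+y^\tau\rangle-|\langle z,y-y^\tau\rangle| . \tag{2}
$$

*Proof.* Let $y$ be either of the two outputs. Call an ordered pair of permutations $(\sigma,\sigma')$ *valid* if $\sigma(i)\to\sigma'(i')$ is an edge of $y$ for every edge $i\to i'$ of $B$. Call $\sigma$ an *inclusion* if $(\sigma,\sigma)$ is valid.

*Inclusions.* Suppose that $y=B^++\xi$. Because of the loops, an inclusion preserves the ring. It therefore preserves the transitive tournament on the address nodes, and fixes each of them.

The address edges then force $W_{\sigma(i)}$ to agree with $W_i$ wherever $W_i$ and $W_{i+1}$ agree. Hence $\sigma(i)\in\{i,i+1\}$, and bijectivity gives $\sigma\in\{\mathrm{id},\tau\}$. Both permutations are inclusions.

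The graph $B+\xi$ has fewer edges, and $\tau$ is not an inclusion into it. Indeed, let $s$ be the position where $W_{i+1}$ and $W_{i+2}$ differ. Since $W_i\ne W_{i+2}$, the node $\mathsf a_s$ is joined in $B$ to $i$ but not to $i+1$. So the only inclusion into $B+\xi$ is the identity.

*Inclusions cannot be mixed.* Suppose that $\sigma$ is an inclusion and that $(\sigma,\sigma')$ and $(\sigma',\sigma)$ are both valid. We claim that $\sigma'=\sigma$.

For a ring node $i$, its loop forces edges in both directions between $\sigma(i)$ and $\sigma'(i)$. Thus $\sigma'(i)$ is a ring node, and the address edges give $\sigma'(i)\in\{i,i+1\}$. Since $i\to i+1$ is not an edge of $y$, we get $\sigma'(i)=\sigma(i)$.

It follows that $\sigma'$ permutes the address nodes. For $s<d$, the edge $\sigma'(\mathsf a_s)\to\mathsf a_{s+1}$ shows that $\sigma'(\mathsf a_s)$ has index at most $s$. Hence $\sigma'$ fixes every address node, which proves the claim.

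*Fractional couplings.* Decompose $\pi=\sum w_\sigma\pi_\sigma$ as above. Then $\langle B,y\rangle_\pi=\|B\|^2-\beta V(\pi)$, where $V$ vanishes at the couplings given by inclusions and
$$
V(\pi)\ge m^{-2}\sum_{(\sigma,\sigma')\text{ not valid}}w_\sigma w_{\sigma'} .
$$
Take $\sigma$ with $w_\sigma\ge m^{-2}$. If it is not an inclusion, then $V(\pi)\ge m^{-6}$. If it is one, the claim gives
$$
V(\pi)\ge m^{-4}(1-w_\sigma)\ge\tfrac12m^{-4}\|\pi-\pi_\sigma\|_1 .
$$
In both cases, some inclusion $\sigma_0$ satisfies $V(\pi)\ge\frac12m^{-6}\|\pi-\pi_{\sigma_0}\|_1$.

On the other hand, $\pi\mapsto\langle z-B,y\rangle_\pi$ is $C\|z-B\|_\infty$-Lipschitz for $\|\cdot\|_1$. For small $c_0$, the coupling $\pi_{\sigma_0}$ therefore costs no more than $\pi$. ∎

Call a filling *reduced* if it vanishes at node $0$ and at all pairs $(0,j)$. Let $\mathcal A$ be the set of outputs $B^++\xi$ with $\xi$ reduced. A *test function* on $\mathcal A$ has the form
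$$
g(B^++\xi)=\operatorname{clip}_t(\theta\cdot\xi),\qquad \operatorname{clip}_t(s)=\tfrac12(|s+t|-|s-t|),
$$
where $0\le t\le1$ and $\|\theta\|_\infty\le1$. The dot denotes the unweighted product of scalar coordinates. The negative of a test function is again a test function.

**Proposition A.2 (Tied Barycenters).** There is $\eta=c\,m^{-21}\le1$ with the following property. For every test function $g$, there are $z^+,z^-\in\mathcal G_m$ of equal norm, and a finitely supported probability $p$ on $\mathcal G$, such that:

(a) $\ell(z^-,y)-\ell(z^+,y)=\eta\,g(y)$ for all $y\in\mathcal A$;

(b) $L_p(z^+)=L_p(z^-)$, and $L_p(z)-L_p(z^+)\ge\eta\min_\pm\operatorname{dist}(z,z^\pm)^2$ for all $z\in\mathcal G_m$.

*Proof.* We first find an array $u$, supported on the free positions, such that
$$
\|u\|_\infty\le Cm^3,\qquad \langle u,\xi-\xi^\tau\rangle=\theta\cdot\xi\quad\text{for every reduced }\xi .
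$$
The permutation $\tau$ splits the free scalar coordinates into orbits of length $r$, which we index by their first node $i$. On one orbit, the inner product has a constant weight $b\ge c/m^2$. Since $\xi_0=0$,
$$
b\sum_iu_i(\xi_i-\xi_{i+1})=b\sum_{i=1}^{r-1}(u_i-u_{i-1})\xi_i .
$$
It suffices to take $u_i=b^{-1}\sum_{1\le j\le i}\theta_j$.

Next, fix an interior point of each feature hull. Let $o$ be the array that carries these points, and adjacency value $1/2$, at all free positions. It is $\tau$-invariant, so $\langle o,\xi-\xi^\tau\rangle=0$. For $\delta=c\,m^{-3}$ with $c$ small, the array $\zeta=o+\delta u$ lies in the convex hull of the fillings. Write $\zeta=\mathbb E\,\Xi$ for a finitely supported random filling $\Xi$.

Let $w=c\,m^{-18}$ with $c$ small, and put $w'=w\delta t\,m^2/(\beta r)\le w$. Let $p$ be the law of a graph $Y$ that equals $B+\Xi$ with probability $w$, equals $B^+$ with probability $w'$, and equals $B$ otherwise. Set
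$$
z^\pm=B+w\zeta+w'(B^\pm-B),\qquad \eta=2w\delta .
$$
These two points are convex combinations of outputs. They lie in $\mathcal U$ and have the same norm.

For $y=B^++\xi\in\mathcal A$, disjointness of supports gives
$$
\langle z^+-z^-,y+y^\tau\rangle=0,\qquad \langle z^\pm,y-y^\tau\rangle=w\delta\,(\theta\cdot\xi\pm t).
$$
Equation (2) now yields (a).

For $z\in\mathcal U$, Lemma A.1 gives
$$
L_p(z)=\min_\pm\|z-z^\pm\|^2+L^*,\qquad L^*=\mathbb E\|Y\|^2-\|z^+\|^2\le L_p(B)\le Cw .
$$
This proves (b) whenever some renumbering of $z$ lies in $\mathcal U$.

Otherwise $\operatorname{dist}(z,B)\ge c\,m^{-7}$. By (1), $L_p(z)\ge\frac12\ell(z,B)\ge c_1m^{-18}$, with $c_1$ independent of $w$. Choosing the constant in $w$ small enough gives $L_p(z)\ge L^*+w$. Since $\operatorname{dist}\le C$ and $\eta=2w\delta$, this proves (b) once the constant in $\delta$ is small enough. ∎

### A.2 Perturbations That Feature Maps Cannot Detect

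Fix two free pairs that do not start at node $0$, and call them the *control pairs*.

**Lemma A.3 (Random Fourier Modes).** Let $0<\varepsilon\le1$. There are a set $\mathcal S\subset\mathcal A\setminus\{B^+\}$ of size $N\ge P_{m'}(\varepsilon)/2$ and a random function $\chi:\mathcal S\to[-1,1]$ with the following properties. The fillings in $\mathcal S$ vanish at the control pairs, $\chi$ has the same law as $-\chi$, and:

(a) every feature map satisfies $\mathbb E\big\|\frac1N\sum_{y\in\mathcal S}\chi(y)\varphi(y)\big\|^2\le1/N$;

(b) with probability at least $1/4$, some test function satisfies $\frac1N\sum_{y\in\mathcal S}\chi(y)g(y)\ge\Delta$, where $\Delta=c\,\varepsilon^2m^{-4}\le1$;

(c) if $\mathcal F,\mathcal T$ are finite and $\varepsilon$ is a sufficiently small constant, then $\mathbb E\,\chi(y)\chi(y')=\frac12\mathbf 1_{y=y'}$.

*Proof.* Choose largest $\varepsilon$-separated subsets of $\mathcal F$ and $\mathcal T$. Consider the reduced fillings that vanish at the control pairs and use features from these subsets at the remaining free positions. There remain $r-1$ nodes and $(r-1)(r-2)-2\ge(r-2)^2$ pairs, so there are at least $P_{m'}(\varepsilon)$ such fillings.

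Any two of them differ by at least $\varepsilon'=\varepsilon/\sqrt{1+S+T}$ in some scalar coordinate. Hence at most one has $\|\xi\|_\infty<\varepsilon'/2$. Discard it, and let $\mathcal S$ consist of the remaining outputs $B^++\xi$.

The probability density proportional to $(\sin(x/4)/x)^4$ has a finite first moment, and its characteristic function vanishes outside $(-1,1)$. Let $\varepsilon'\omega$ have independent coordinates with this density, and put
$$
\chi(B^++\xi)=\sin(\omega\cdot\xi).
$$
The variables $e^{\mathrm i\omega\cdot\xi}$ are orthonormal. Taking imaginary parts gives (a).

Since $\|2\xi\|_\infty\ge\varepsilon'$, we have $\mathbb E\,\chi(y)^2=1/2$. The variable $\frac1N\sum_y\chi(y)^2$ lies in $[0,1]$, so it is at least $1/4$ with probability at least $1/3$.

Put $\Lambda=Cm^2/\varepsilon\ge1$ with $C$ large. By Markov's inequality for $\|\omega\|_1$, with probability at least $11/12$ we have $\|\omega\|_\infty\le\Lambda$ and $|\omega\cdot\xi|\le\Lambda$ for all fillings. For $|s|\le\Lambda$,
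$$
\sin s=\cos(\Lambda)\operatorname{clip}_\Lambda(s)+\int_0^\Lambda\operatorname{clip}_t(s)\sin t\,dt ,
$$
because both sides vanish at $0$ and have derivative $\cos s$. Moreover, $\operatorname{clip}_t(\omega\cdot\xi)$ is $\Lambda$ times a test function. Thus $\chi$ is a mixture of test functions with total weight at most $2\Lambda^2$.

With probability at least $1/3-1/12=1/4$, we therefore have
$$
\frac14\le\frac1N\sum_y\chi(y)^2\le2\Lambda^2\max_g\frac1N\sum_y\chi(y)g(y).
$$
This proves (b).

For (c), recall that $0$ is an extreme point of the feature hulls. Hence $\xi+\xi'\ne0$ for any two nonzero fillings. For finite feature sets and small $\varepsilon$, this implies $\|\xi+\xi'\|_\infty\ge\varepsilon'$. The identity $2\sin s\sin s'=\cos(s-s')-\cos(s+s')$ concludes the proof. ∎

### A.3 Proof of Theorem 2.4: Size of an Embedding

Let $(\psi,\varphi)$ be an ILE. By Lemma A.3(a), we have $\|\frac1N\sum_y\chi(y)\varphi(y)\|\le3/\sqrt N$ with probability at least $8/9$. Some realization of $\chi$ therefore satisfies both this bound and Lemma A.3(b). Proposition A.2(a) then gives
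$$
\eta\Delta\le\Big\langle\psi(z^-)-\psi(z^+),\ \frac1N\sum_y\chi(y)\varphi(y)\Big\rangle\le\frac{6c_\psi}{\sqrt N},
$$
which is the first claim.

For finite feature sets, take $\varepsilon$ below the smallest distance between distinct features. Then $|\mathcal G|\le mP_m(\varepsilon)$. Since $m-m'=O(\log m)$,
$$
P_{m'}(\varepsilon)\ge|\mathcal G|\,e^{-Cm\log m}. \tag{3}
$$
The upper bound is Example 2.3. ∎

### A.4 Proof of Theorem 2.5: Existence of an Embedding

If $D_{m'}>4$, the lower bound of Theorem 2.4 is unbounded as $\varepsilon\to0$. Hence there is no ILE.

Now suppose that $D_m<2$. For $s\ge0$, partition the outputs of each size by dyadic cubes of side $2^{-s}$. Let $n_s$ be the total number of nonempty cells. Then $n_s=O(2^{sD})$ for every $D>D_m$.

Choose a representative in each cell. Let $Q_s(y)$ be the cell containing $y$, and let $y^{(s)}$ be its representative. The increment $\ell(z,y^{(s)})-\ell(z,y^{(s-1)})$, with the second term omitted for $s=0$, depends on $y$ only through $Q_s(y)$. Its absolute value is at most $C2^{-s}$.

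These increments form a vector $I_s(z)\in\mathbb R^{n_s}$ of norm at most $Cb_s$, where $b_s=2^{-s}\sqrt{n_s}$. The sum $b=\sum_sb_s$ is finite because $D_m<2$. Put
$$
\varphi(y)=\bigoplus_s\sqrt{b_s/b}\;e_{Q_s(y)},\qquad \psi(z)=\bigoplus_s\sqrt{b/b_s}\;I_s(z).
$$
Then $\|\varphi(y)\|=1$ and $\|\psi(z)\|\le Cb$, and their inner product telescopes to $\ell(z,y)$.

Finally, $D_m=0$ for all $m$ when both dimensions vanish, while $D_{m'}\to\infty$ otherwise. ∎

### A.5 Proof of Theorem 3.2: Minimax Lower Bound

**An almost undetectable perturbation.** Apply Lemma A.3 to the feature map $(\varphi-\varphi(B^+))/2$. As in Section A.3, we obtain a realization of $\chi$ and a test function $g$ such that the signed measure
$$
\nu=\frac1N\sum_{y\in\mathcal S}\chi(y)(\delta_y-\delta_{B^+})
$$
satisfies $\|\int\varphi\,d\nu\|\le6/\sqrt N$ and $\int g\,d\nu\ge\Delta$. Here we used $g(B^+)=0$. The clipping level $t$ of $g$ is at least $\Delta$, since $|g|\le t$.

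Set the adjacency coordinates of $\theta$ at the two control pairs to $+1$ and $-1$. This does not change $g$ on $\mathcal S\cup\{B^+\}$. Adding the corresponding single edge to $B^+$ gives outputs $y^\pm\in\mathcal A$ with $g(y^\pm)=\pm t$.

Let $z^\pm$ and $p$ be given by Proposition A.2 for this $g$. For $s\in[0,1]$, put
$$
\mu_s=\tfrac14\operatorname{Unif}(\mathcal S)+\tfrac14\delta_{B^+}+\tfrac s2\delta_{y^+}+\tfrac{1-s}2\delta_{y^-}.
$$
Then $|\nu|\le4\mu_s$, $\int g\,d\mu_1\ge\Delta/4$ and $\int g\,d\mu_0\le-\Delta/4$.

**Two competing regions.** Let $U^\pm=\{z\in\mathcal G_m:\operatorname{dist}(z,z^\pm)\le\delta_0\}$, where $\delta_0=c\,\eta\Delta$. Choose $c$ so that, on $U^\pm$, the functions $L_\nu$ and $L_{\mu_s}$ stay within $\eta\Delta/4$ of their values at $z^\pm$. By Proposition A.2(a),
$$
L_\nu(z)-L_\nu(z')\ge\eta\Delta/2\qquad\text{for } z\in U^-,\ z'\in U^+. \tag{4}
$$
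In particular, the two regions are disjoint.

Let $v=c\,\eta\delta_0^2\le1$. For $|a|\le1/8$, define the probability
$$
p_{s,a}=\frac{p+v(\mu_s+a\nu)}{1+v},
$$
and put $G_{s,a}=(1+v)L_{p_{s,a}}$. If the constant in $v$ is small, Proposition A.2(b) gives
$$
G_{s,a}(z)-\min G_{s,a}\ge\eta\delta_0^2-Cv\ge v\qquad\text{for }z\notin U^+\cup U^-. \tag{5}
$$

For $z\in U^-$, we have $L_p(z)\ge L_p(z^+)$ and
$$
L_{\mu_1}(z)\ge L_{\mu_1}(z^-)-\eta\Delta/4\ge L_{\mu_1}(z^+).
$$
Hence $\min_{U^-}G_{1,0}\ge\min_{U^+}G_{1,0}$. The same argument gives the reverse inequality at $s=0$. By continuity, we can fix an $s$ for which the two minima of $G_{s,0}$ are equal.

Let $0<a\le1/8$. The *regret* of $z$ under a law $q$ is $L_q(z)-\min L_q$. By this tie, (4) and (5), every $z\notin U^+$ has regret at least $av\eta\Delta/4$ under $p_{s,a}$. The same holds for every $z\notin U^-$ under $p_{s,-a}$. So, for every $z$, the two regrets sum to at least
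$$
av\eta\Delta/4\ge c\,a\,m^{-96}\varepsilon^6. \tag{6}
$$
Since $\mu_s-a\nu\ge\mu_s/2$, bounding the Kullback-Leibler divergence by the chi-square divergence gives
$$
\operatorname{KL}(p_{s,a},p_{s,-a})\le8a^2v\sum_y\frac{\nu(y)^2}{\mu_s(y)}\le128a^2. \tag{7}
$$

**Many inputs.** We conclude by Assouad's method [15]. Put
$$
a=\tfrac1{20}\min\{1,(R^2N/n)^{1/4}\},\qquad K=\lceil256na^2\rceil .
$$
Then $Ka^2\le256na^4+a^2\le R^2N/144$.

For $\varsigma\in\{\pm1\}^K$, let $X$ be uniform on $e_1,\dots,e_K$, and let $Y$ have law $p_{s,\varsigma_ja}$ given $X=e_j$. A version of the surrogate regression function is
$$
h^*(x)=\int\varphi\,dp_{s,0}+\frac{av}{1+v}\Big(\sum_{j\le K}\varsigma_jx_j\Big)\int\varphi\,d\nu .
$$
For the kernel $k_0$, its squared norm is at most $2+72Ka^2/N\le R^2$. All these distributions are therefore admissible.

Suppose that two sign vectors differ only at $j$. By (7), the laws of the two samples have divergence at most $128na^2/K\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. For any estimator, the two expected regrets at $e_j$ thus sum to at least half of (6).

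Averaging over $j$ and $\varsigma$ gives an expected excess risk of at least $c\,a\,m^{-96}\varepsilon^6$. Since $N\ge P_{m'}(\varepsilon)/2$, the theorem follows. ∎

### A.6 Proof of Proposition 3.3 and Corollary 3.4: Upper Bounds

We need a leave-one-out estimate in the style of Zhang [16], which we prove for completeness. For a bounded Hilbert-valued response $\phi$, put
$$
J(h)=\mathbb E\|\phi-h(X)\|^2+\lambda\|h\|^2 .
$$
Let $h_\lambda$ minimize $J$, and let $\hat h(x)=\sum_i\gamma_i(x)\phi_i$ be the empirical ridge solution.

**Lemma A.4 (Ridge Regression).** If $1/n\le\lambda\le1$, then $\mathbb E\,J(\hat h)\le\big(1+\frac{17}{n\lambda}\big)J(h_\lambda)$. Consequently,
$$
\mathbb E\|\hat h(X)-h_\lambda(X)\|^2\le\frac{17}{n\lambda}\,\mathbb E\|\phi\|^2 .
$$

*Proof.* Put $t=1/(n\lambda)\in[1/n,1]$. Draw one more observation, and let $\tilde h$ minimize
$$
\sum_{i\le n+1}\|\phi_i-h(x_i)\|^2+n\lambda\|h\|^2.
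$$
Let $e=\phi_{n+1}-\tilde h(x_{n+1})$. Subtracting the two normal equations gives
$$
\tilde h-\hat h=e\otimes\Big(\sum_{i\le n}k_{x_i}\otimes k_{x_i}+n\lambda I\Big)^{-1}k_{x_{n+1}},
$$
so $\|\tilde h-\hat h\|\le t\|e\|$. By the triangle inequality,
$$
\|\phi_{n+1}-\hat h(x_{n+1})\|^2+\lambda\|\hat h\|^2\le(1+2t)^2\big(\|e\|^2+\lambda\|\tilde h\|^2\big).
$$
Exchangeability and the optimality of $\tilde h$ give $n\,\mathbb E(\|e\|^2+\lambda\|\tilde h\|^2)\le(n+1)J(h_\lambda)$. The first claim follows from $(1+2t)^2(1+t)\le1+17t$.

The second follows from $\|h-h_\lambda\|_{L^2}^2\le J(h)-J(h_\lambda)$ and $J(h_\lambda)\le J(0)$. ∎

*Proof of Proposition 3.3.* Let $L(z,x)=\mathbb E[\ell(z,Y)\mid X=x]$. The expected excess risk is at most twice the expected supremum over $z$ of the absolute value of
$$
\sum_i\gamma_i(X)\big(\ell(z,y_i)-L(z,x_i)\big)+\Big\langle\psi(z),\ \sum_i\gamma_i(X)h^*(x_i)-h^*(X)\Big\rangle .
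$$
For the second term, apply the first claim of Lemma A.4 to the noiseless response $\phi=h^*(X)$. Here $J(h_\lambda)\le\lambda R^2$, so this term contributes at most $c_\psi R\sqrt{18\lambda}$.

Conditionally on all inputs, the first term is a sum of independent centered variables. By Hoeffding's lemma, it is sub-Gaussian with parameter $C\|\gamma(X)\|_2$. Its increments are sub-Gaussian with parameter $C\|\gamma(X)\|_2\|z-z'\|$.

The index set has diameter at most $C$ in a space of dimension at most $Cm^2$. Dudley's entropy bound [17, Section 8.1] therefore bounds the expected supremum by $Cm\|\gamma(X)\|_2$. Finally,
$$
\|\gamma(x)\|_2\le\sup_{\mu\ge0}\frac{\sqrt\mu}{\mu+n\lambda}=\frac1{2\sqrt{n\lambda}} .\qquad∎
$$

This proof applies to any loss that is bounded by $C$, is $C$-Lipschitz in $z$, and equals $\langle\psi(z),\varphi(y)\rangle$.

*Proof of Corollary 3.4.* The lower bound follows from Theorem 3.2 and (3). If $n\le R^2|\mathcal G|$, the upper bound follows from $\ell\le C$. Otherwise the stated $\lambda$ lies in $[1/n,1]$, and Proposition 3.3 applies with $c_\psi\le C\sqrt{|\mathcal G|}$. ∎

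### A.7 Proof of Theorem 3.5: Original Regularization

Take $\mathcal S$ and $\chi$ from Lemma A.3, with a constant $\varepsilon$ small enough for part (c) and for (3). Put
$$
n=(24N)^2,\qquad \lambda=n^{-1/2}=\frac1{24N},\qquad M=\frac{C_1}{\eta\Delta},\qquad w=\frac M{\sqrt N}.
$$
The constant $C_1$ is chosen at the end. We have $n=|\mathcal G|^{2+o(1)}$ and $M=O(m^{25})$, and $w\le1$ for large $m$.

Let $O$ be the graph on $m$ nodes with all entries zero, so that $\ell(z,O)=\|z\|^2$.

**The distribution.** The input is $X=(x',x'',x''')/\sqrt3$, with three blocks in $\mathbb R^{\mathcal S}$. It has one of two types, each with probability $1/2$.

- *Type I.* The blocks are $(\varsigma e_y,\varsigma e_y,e_y)$, with $y\in\mathcal S$ and $\varsigma\in\{\pm1\}$ uniform and independent. If $\varsigma=1$, the output is $y$ with probability $w$. In all other cases it is $O$.
- *Type II.* The blocks are $(\chi/\sqrt N,0,0)$, and the output is $O$.

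For every feature map,
$$
h^*(X)=\varphi(O)+\frac w2\sum_{y\in\mathcal S}(x''_y+x'''_y)\big(\varphi(y)-\varphi(O)\big).
$$
For the kernel $k_0$, an affine function $h_0+\theta\cdot(x',x'',x''')$ has squared norm $2h_0^2+6|\theta|^2$. Hence $\|h^*\|^2\le2+12M^2$, as required.

**The fitted weights.** Put $H(z,y)=\max_\pi\langle z,y\rangle_\pi$. This function is bounded by $C$ on $\mathcal G_m$ and positively homogeneous in $z$. Up to an additive constant, the estimator minimizes
$$
\Phi(z)=\hat s\,\|z\|^2-2\sum_{y\in\mathcal S}\hat p_yH(z,y),\qquad \hat s=\sum_i\gamma_i(X),\quad \hat p_y=\sum_i\gamma_i(X)\mathbf 1_{y_i=y}.
$$

Let $p_y^\lambda$ be the population ridge solution for the response $\mathbf 1_{Y=y}$. By symmetry and Lemma A.3(c), the pair $(x'_y,x''_y)$ is orthogonal in $L^2$ to the constants and to all other coordinates. Its second moment matrix is $\frac1{4N}\left(\begin{smallmatrix}3&2\\2&2\end{smallmatrix}\right)$. Since $6\lambda=1/(4N)$, its two coefficients in $p_y^\lambda$ are
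$$
\begin{pmatrix}4&2\\2&3\end{pmatrix}^{-1}\begin{pmatrix}w\\w\end{pmatrix}=\begin{pmatrix}w/8\\w/4\end{pmatrix}.
$$
The pairs indexed by other outputs have zero coefficients. At an input of type II, we therefore have
$$
p_y^\lambda=\frac M{8N}\chi(y)+b_y ,
$$
where $b_y$ is deterministic.

For fixed $z$, the function $\sum_yp_y^\lambda H(z,y)$ is the population ridge solution for a bounded response. It thus has $L^2$ norm at most $C$. Its conditional mean given type II is $\sum_yb_yH(z,y)$, so this last sum is bounded by $C$, uniformly in $z$.

Apply Lemma A.4 to the responses $(\mathbf 1_{Y=y})_{y\in\mathcal S}$ and $1$. This gives
$$
\mathbb E\|\hat p-p^\lambda\|_1^2\le\frac{17N}{n\lambda}\le1,\qquad \mathbb E\,\hat s^2\le C.
$$
Hence $\|\hat p-p^\lambda\|_1\le C$ and $|\hat s|\le C$, except on an event of probability at most $1/32$. Probabilities here refer jointly to the sample and the test input.

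**The wrong prediction.** Since $\|z^+\|=\|z^-\|$, Proposition A.2(a) reads $\eta g(y)=2H(z^+,y)-2H(z^-,y)$. By Lemma A.3(b) and the symmetry of $\chi$,
$$
\max_z\frac1N\sum_y\chi(y)H(z,y)\ge\frac{\eta\Delta}4
$$
with probability at least $1/8$.

Altogether, with probability at least $1/16-1/32$, the test input has type II, $|\hat s|\le C$, and
$$
\min\Phi\le C-\frac{M\eta\Delta}{16}=C-\frac{C_1}{16}. \tag{8}
$$
These constants $C$ do not depend on $C_1$.

On this event, let $\hat z$ minimize $\Phi$, and suppose that $2\hat z\in\mathcal G_m$. The quadratic $t\mapsto\Phi(t\hat z)$ on $[0,2]$ is then stationary at $t=1$. It follows that $\Phi(\hat z)=-\hat s\|\hat z\|^2\ge-C$, which contradicts (8) for large $C_1$. So $2\hat z\notin\mathcal G_m$.

The set $\mathcal G_m$ is a product of copies of three fixed polytopes containing $0$. In such a polytope, any point close enough to $0$ can be doubled. Therefore $\|\hat z\|_\infty\ge c$, and $\ell(\hat z,O)\ge c\,m^{-2}$. The best prediction at an input of type II has zero loss, so the expected excess risk is at least $c\,m^{-2}$. ∎

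### A.8 Proof of Theorem 3.7: Best Exponent

In this section $m$ is fixed, and implicit constants may depend on it.

Theorem 3.2 with $\varepsilon=1$ gives $\kappa_m\le1/4$. Now let $0<D<D_{m'}$. Along a sequence $\varepsilon\to0$, we have $P_{m'}(\varepsilon)\ge\varepsilon^{-D}$. At $n=P_{m'}(\varepsilon)$, Theorem 3.2 gives
$$
\mathfrak M_n(\varphi,2)=\Omega(\varepsilon^6)=\Omega(n^{-6/D})
$$
for every feature map. Hence $\kappa_m\le6/D_{m'}$.

For the other direction, use the dyadic cells of Section A.4 and the feature map
$$
\varphi(y)=\bigoplus_{s\ge0}(s+2)^{-1}e_{Q_s(y)}.
$$
Fix $D>D_m$. The rounded loss $\ell(z,y^{(s)})$ is within $C2^{-s}$ of $\ell(z,y)$. It equals $\langle\psi_s(z),\varphi(y)\rangle$ for a map $\psi_s$ with
$$
\|\psi_s(z)\|\le C(s+2)\sqrt{n_s}=O(2^{sD/2}).
$$
Apply the proof of Proposition 3.3 to the rounded loss, with $\lambda=n^{-1/2}$. This gives
$$
\mathfrak M_n(\varphi,2)=O\big(2^{-s}+2^{sD/2}n^{-1/4}\big).
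$$
Choosing $2^s$ of order $n^{1/(4+2D)}$ shows that $\kappa_m\ge1/(4+2D)$. Letting $D$ decrease to $D_m$ completes the proof. ∎
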